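# A Second-Moment Proof for Sparsified Low-Rank Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel ridge regression can be solved by gradient descent with freshly sparsified copies of the kernel matrix at each step. Hakim Javadi and Deshpande stated a convergence theorem for this method, relying on a spectral bound for sparse random matrices and on a general theorem of stochastic optimization. We give a short proof that uses neither, and needs only one variance computation and one scalar recursion. The theorem as printed is false for three separate reasons. We exhibit a counterexample for each and prove the theorem with the three corresponding corrections, keeping the last-iterate guarantee, the universal constants and the full range of sampling rates.

## 1 Introduction

Kernel ridge regression fits responses $y\in\mathbb R^n$ using a positive semidefinite matrix $K_{ij}=k(x_i,x_j)$. For a parameter $\lambda\ge0$, the problem is

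$$
\mathrm{Opt}=\min_{u\in\mathbb R^n} f(u),\qquad f(u)=\|y-Ku\|^2+\lambda\langle u,Ku\rangle. \tag{1}
$$

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices.

Forming $K$ takes order $n^2$ kernel evaluations. When $K$ has low rank, this cost can be avoided by sampling columns [Bac12]. One can also sample individual entries, as [AMS01] did for kernel principal component analysis. Hakim Javadi and Deshpande [HD14] proposed drawing new entries at every step of gradient descent on (1). Their analysis invokes the spectral estimate of [KMO10], whose proof follows [FKS89] and involves trimming, a net argument and a discrepancy bound for random graphs. It then applies a stochastic approximation theorem from [BTN01]. We know of no other proof of their theorem.

We show that the spectral norm of the sampling error is never needed. It is enough to bound the variance of the gradient error in one fixed direction. The resulting proof is contained in Section 4 and Appendix A, and uses nothing beyond elementary probability and linear algebra.

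## 2 Algorithm and main result

A *sparsification* of $K$ is a random symmetric matrix $S$ whose entries with $i\le j$ are independent, with $S_{ij}=K_{ij}/p_{ij}$ with probability $p_{ij}$ and $S_{ij}=0$ otherwise. The algorithm of [HD14], which we start at $u_0=0$, is

$$
u_{t+1}=u_t-\gamma K_1^t\big((K_2^t+\lambda I_n)u_t-y\big), \tag{2}
$$

where all the $K_1^t,K_2^t$ are independent sparsifications. The standing assumptions are that $K$ has rank $r\ge1$ and that, for some minimizer $u^*$ of $f$,

$$
\|K\|\le M,\qquad \max(\|y\|,\|u^*\|)\le R. \tag{3}
$$

Theorem 1 of [HD14] concerns $p_{ij}=p\ge Cr/n$. It asserts that $\mathbb E f(u_T)-\mathrm{Opt}\le\varepsilon$ for large $n$, with step size and iteration count

$$
\gamma_0=\frac{\varepsilon\sqrt{np}}{C_1M^2R^2(1+\lambda)^2},\qquad
T_0=\frac{C_1M^2R^3(1+\lambda)^2}{\varepsilon^2\sqrt{np}}=\frac{R}{\gamma_0\varepsilon},
$$

where $C,C_1$ are universal constants. (We read the undefined $m$ in that statement as $n$, in agreement with its proof.)

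This assertion cannot be proved verbatim. Section 3 shows that uniform sampling can miss the kernel altogether, that $\gamma_0$ can be an unstable step size, and that $T_0$ lacks a factor $R$ when $R$ is large. The first defect can be repaired in either of two ways, and we treat both at once.

* **(U) Uniform sampling.** Take $p_{ij}=p$, and assume $|K_{ij}|\le\mu M/n$ for all $i,j$ and some $\mu\ge1$.
* **(D) Diagonal sampling.** Assume nothing further about $K$. Take $p_{ij}=\min\{1,\ n^2p\,K_{ii}K_{jj}/(\operatorname{tr}K)^2\}$ and set $\mu=r$.

The two sampling rules coincide when $K$ has constant diagonal. Under either rule, once the diagonal has been read, an iteration costs $2\sum_{i<j}p_{ij}\le n^2p$ kernel evaluations in expectation.

**Theorem 1.** *Let $K$ have rank $r$, assume (3), and sparsify by (U) or (D). Fix any $C_1>0$, for instance $C_1=1$, and suppose that*

$$
n\ge n_0:=4r\theta\,e^{\theta\max(1,1/R)},\qquad\text{where }\ \theta=16\mu^4(1+M)^2/C_1 .
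$$

*For any $p\in[1/n,1]$ and $\varepsilon>0$, run (2) with*

$$
\gamma=\min\Big\{\gamma_0,\ \frac1{M(M+\lambda)}\Big\},\qquad T=\Big\lceil\frac{\max(R,R^2)}{\gamma\varepsilon}\Big\rceil .
$$

*Then $\mathbb E f(u_T)-\mathrm{Opt}\le\varepsilon$.*

**Remark 2.1.** The cap on $\gamma$ is the usual one for exact gradient descent. When it is inactive, $\gamma=\gamma_0$ and $T=\lceil\max(1,R)\,T_0\rceil$. For $R\le1$ these are exactly the parameters of [HD14].

**Remark 2.2.** The entry bound in (U) is already needed by the argument of [HD14]. The spectral estimate [KMO10, Lemma 3.2] is in terms of $n\max_{ij}|K_{ij}|$, and [HD14] uses $M$ in its place. That substitution amounts to (U) with $\mu$ an absolute constant. Theorem 1 allows any $\mu$, and under (D) it covers every kernel satisfying (3).

**Remark 2.3.** The threshold $n_0$ makes the requirement of large $n$ explicit, and it does not depend on $\varepsilon$, $p$ or $\lambda$. With $C_1$ universal, it must be exponential in powers of $M$ and $r$ (Example 3.4). If one instead takes $C_1=128\mu^4(1+M)^2\max(1,1/R)$, then $n_0<r$ and the theorem holds for every $n$.

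The proof follows the mean squared error along each eigenvector of $K$. Second-moment recursions are standard for least-squares stochastic gradient descent [DB15, JKK+17]. Tracking only their diagonal in the eigenbasis is also known; see [VPF21], and [MMO+25] with the references there. The idea behind (D), that the diagonal of a positive semidefinite matrix locates its large entries, appears in [MW17], and [BEMT26] samples pairs with the same weights $K_{ii}K_{jj}$. What we add is the observation that the noise in (2) has variance $O(1/n)$ in *every* direction, while $f$ depends on only $r$ directions. A single recursion then controls both the size of the iterates and the final error.

## 3 Examples

These examples show that no correction can be dropped, whatever the constants $C\ge1$ and $C_1>0$. They are not used in the proof of Theorem 1.

In the first three, sampling is uniform, $K=vv^{\mathsf T}$ for a unit vector $v$, $y=Rv$ and $\lambda=M=r=1$. Then $u^*=Rv/2$ is a minimizer and $f(u)-\mathrm{Opt}=2\langle v,u-u^*\rangle^2$. Taking expectations in (2) gives $\mathbb E\langle v,u_T-u^*\rangle=-(1-2\gamma)^TR/2$. By Jensen's inequality,

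$$
\mathbb E f(u_T)-\mathrm{Opt}\ge\tfrac12R^2(1-2\gamma)^{2T}. \tag{4}
$$

**Example 3.1 (uniform sampling needs an entry bound).** Let $v=e_1$, $R=1$, $p=C/n$ and $\varepsilon=1/4$. With probability at least $1-Tp$, all of $K_1^0,\dots,K_1^{T-1}$ vanish and the iterate never moves. The expected gap is therefore at least $(1-Tp)/2$, which tends to $1/2$ for every step size and every $T=o(n)$. Here neither $T_0$ nor the $T$ of Theorem 1 depends on $n$.

**Example 3.2 (the step needs a cap).** Let $v=\mathbf 1/\sqrt n$, $R=1$, $p=1$ and $\varepsilon=1/4$. For large $n$ we have $\gamma_0=\sqrt n/(16C_1)\ge1$. With this step, (4) gives a gap of at least $1/2$ for every $T$.

**Example 3.3 ($R^3$ is too small).** Let $v=\mathbf 1/\sqrt n$, $p=C/n$ and $\varepsilon=16R$. Choose $R>64$ so large that $\gamma_0=4\sqrt C/(C_1R)\le1/16$. For $T=\lceil T_0\rceil$ we have $\gamma_0T\le R/\varepsilon+\gamma_0\le1/8$. By (4) and Bernoulli's inequality, the gap is at least $\frac12R^2(1-4\gamma_0T)\ge R^2/4>\varepsilon$.

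The same inequality shows that, for any $\gamma\le1/2$, reaching accuracy $\varepsilon=R^2/4$ requires $\gamma T\ge R^2/(32\varepsilon)$. So the extra factor $R$ has the right order.

**Example 3.4 (the threshold must be exponential).** Let $K$ consist of $r$ diagonal blocks of size $n/r$, with all entries in these blocks equal to $Mr/n$, where $M\ge1$. Appendix B shows that, once $M^2\sqrt r$ is large, any valid threshold for this family is at least $\exp(cM^2\sqrt r)$, even if one requires $p\ge Cr/n$. Here $c>0$ depends only on $C$ and $C_1$.

## 4 Proof of Theorem 1

Let $H=K(K+\lambda I_n)$. Since $f(u)=\|y\|^2-2\langle Ky,u\rangle+\langle u,Hu\rangle$, we have $Hu^*=Ky$ and

$$
f(u)-\mathrm{Opt}=\langle u-u^*,H(u-u^*)\rangle .
$$

The following variance bound is proved in Appendix A.

**Lemma 4.1.** *Let $K_1,K_2$ be independent sparsifications. For fixed $u\in\mathbb R^n$, put*

$$
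\xi=K_1\big((K_2+\lambda I_n)u-y\big)-H(u-u^*).
$$

*Then $\mathbb E\xi=0$, and every unit vector $a$ satisfies*

$$
\mathbb E\langle a,\xi\rangle^2\le\frac{\sigma^2}{n}\big(R^2+\|u-u^*\|^2\big),\qquad
\sigma^2=\frac{16\mu^4(1+M)^2M^2(1+\lambda)^2}{np}.
$$

*Proof of Theorem 1.* Let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $H$, with eigenvalues $h_i$. Exactly $r$ of these are nonzero, and $0\le\gamma h_i\le1$. Put

$$
m_{i,t}=\mathbb E\langle v_i,u_t-u^*\rangle^2,\qquad D_t=R^2+\sum_{i=1}^n m_{i,t}.
$$

Iteration (2) reads $u_{t+1}-u^*=(I_n-\gamma H)(u_t-u^*)-\gamma\xi_t$. Conditionally on $u_t$, Lemma 4.1 applies to $\xi_t$, so the cross term vanishes on squaring and

$$
m_{i,t+1}\le(1-\gamma h_i)^2\,m_{i,t}+\frac{\gamma^2\sigma^2}{n}D_t. \tag{5}
$$

We use (5) twice. First, summing over $i$ gives $D_{t+1}\le(1+\gamma^2\sigma^2)D_t$. Since $D_0\le2R^2$,

$$
D_t\le D:=2R^2e^{\gamma^2\sigma^2(T-1)}\qquad\text{for all }t<T.
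$$

Second, for $h_i>0$, unrolling (5) gives

$$
h_im_{i,T}\le h_ie^{-2\gamma h_iT}m_{i,0}+\frac{\gamma^2\sigma^2D}{n}\,h_i\sum_{k\ge0}(1-\gamma h_i)^{2k}
\le\frac{m_{i,0}}{2\gamma T}+\frac{\gamma\sigma^2D}{n},
$$

because $xe^{-x}\le1$ and the series is at most $1/(\gamma h_i)$. Adding these $r$ inequalities,

$$
\mathbb E f(u_T)-\mathrm{Opt}\le\frac{R^2}{2\gamma T}+\frac{2r}{n}\,\gamma\sigma^2R^2\,e^{\gamma^2\sigma^2(T-1)}. \tag{6}
$$

The first term is at most $\varepsilon/2$ by the choice of $T$. For the second, we have $\gamma\sigma^2\le\gamma_0\sigma^2=\theta\varepsilon/(R^2\sqrt{np})\le\theta\varepsilon/R^2$ and $\gamma(T-1)\le\max(R,R^2)/\varepsilon$. That term is therefore at most

$$
\frac{2r}{n}\,\theta\varepsilon\,e^{\theta\max(1,1/R)}=\frac{n_0}{n}\cdot\frac\varepsilon2\le\frac\varepsilon2. \qquad\blacksquare
$$

**Remark 4.2.** The theorem also holds for the running average $\hat u_T=T^{-1}\sum_{t=1}^Tu_t$. Unroll (5) up to each $t\le T$ and average, using $\sum_{t\ge1}h_ie^{-2\gamma h_it}\le1/(2\gamma)$. Convexity of $f$ then gives (6) for $\hat u_T$.

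**Remark 4.3.** Inequality (6) holds for every $n$, every $T\ge1$ and every $0<\gamma\le1/(M(M+\lambda))$. Choose

$$
\gamma=\min\Big\{\frac{\varepsilon}{8\sigma^2R^2},\ \frac1{M(M+\lambda)}\Big\},\qquad T=\Big\lceil \frac{R^2}{\gamma\varepsilon}\Big\rceil.
$$

The gap is then at most $\varepsilon/2+e^{1/8}\varepsilon/4<\varepsilon$. When the cap is inactive, $T=\lceil8\sigma^2R^4/\varepsilon^2\rceil$. For fixed $\mu$ and $M$ this scales as $1/(np)$ rather than $1/\sqrt{np}$, a gain suggested on heuristic grounds in [HD14, Section 5].

## 5 Future work

Two questions remain open here.

**The threshold.** Under (D), with $M\ge1$, $R=1$ and $C_1$ fixed, the best threshold lies between $\exp(c\sqrt r)$ and $\exp(O(r^4))$. We have not determined the correct power of $r$.

**Trimming.** The simulations in [HD14] delete rows with many sampled entries. We have analysed the untrimmed sparsification defined in Lemma 4.3 of that paper. Trimming introduces a bias, which would require a further estimate.

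## A Proof of Lemma 4.1

Let $\Delta=S-K$ for a sparsification $S$. Positive semidefiniteness gives $K_{ij}^2\le K_{ii}K_{jj}$. In particular $p_{ij}=0$ forces $K_{ij}=0$, so $\Delta_{ij}=0$ whenever $p_{ij}\in\{0,1\}$. Every other entry has mean zero and

$$
\mathbb E\Delta_{ij}^2\le\frac{K_{ij}^2}{p_{ij}}\le\frac{\mu^2M^2}{n^2p}.
$$

Under (U) the last step is the entry bound. Under (D) it follows from $K_{ij}^2\le K_{ii}K_{jj}$ and $\operatorname{tr}K\le rM$.

Put $\eta=2\mu^2M^2/(np)$. For fixed vectors $a,b$, independence gives

$$
\mathbb E\langle a,\Delta b\rangle^2=\sum_{i<j}(a_ib_j+a_jb_i)^2\,\mathbb E\Delta_{ij}^2+\sum_i a_i^2b_i^2\,\mathbb E\Delta_{ii}^2\le\frac\eta n\|a\|^2\|b\|^2, \tag{7}
$$

where we used $(x+x')^2\le2x^2+2x'^2$. Summing over $a$ in an orthonormal basis gives $\mathbb E\|\Delta b\|^2\le\eta\|b\|^2$.

Now write $K_1=K+\Delta_1$, $K_2=K+\Delta_2$ and $w=(K+\lambda I_n)u-y$. Since $Kw=H(u-u^*)$,

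$$
\xi=\Delta_1(w+\Delta_2u)+K\Delta_2u. \tag{8}
$$

Both terms have mean zero. The first has mean zero even conditionally on $\Delta_2$, so they are uncorrelated. Applying (7) to each, for a unit vector $a$,

$$
\mathbb E\langle a,\xi\rangle^2\le\frac\eta n\Big(\mathbb E\|w+\Delta_2u\|^2+\|Ka\|^2\|u\|^2\Big)\le\frac\eta n\Big(\|w\|^2+(\eta+M^2)\|u\|^2\Big).
$$

Let $\rho=R+\|u-u^*\|$ and $L=(1+M)(1+\lambda)$. Then $\|u\|\le\rho$ and $\|w\|\le L\rho$. Also $\eta+M^2\le3\mu^2L^2$, because $np\ge1$ and $\mu\ge1$. The last bracket is thus at most

$$
4\mu^2L^2\rho^2\le8\mu^2L^2\big(R^2+\|u-u^*\|^2\big).
$$

Since $8\mu^2L^2\eta=\sigma^2$, the lemma follows. $\blacksquare$

## B Proof of the claim in Example 3.4

Let the block size be $d=n/r\ge2C$. The diagonal of $K$ is constant, so (U) with $\mu=r$ and (D) both apply and agree. Take $\lambda=0$, $R=1$, $p=Cr/n=C/d$ and $\varepsilon=C_1/\sqrt{Cr}$. Let $y=v$ be the unit vector that is constant and positive on the first block and zero elsewhere. Then $u^*=v/M$ satisfies (3) and $\mathrm{Opt}=0$. The parameters are

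$$
\gamma=\gamma_0=1/M^2,\qquad T=\lceil T_0\rceil=\lceil M^2\sqrt{Cr}/C_1\rceil .
$$

The iterates stay in the first block, so we work in $\mathbb R^d$. The vectors $z_t=Mu_t$ follow (2) with kernel $vv^{\mathsf T}$ and step size $1$. Hence

$$
z_{t+1}-v=(I_d-vv^{\mathsf T})(z_t-v)-\xi_t,\qquad f(u_t)=\langle v,z_t-v\rangle^2 .
$$

For this kernel every entry of $\Delta$ has variance $s=(1-p)/(d^2p)\ge1/(2Cd)$. With $\alpha=1/(4C)$, the equality in (7) gives

$$
\mathbb E\langle a,\Delta b\rangle^2\ge\frac s4\sum_{i,j}(a_ib_j+a_jb_i)^2\ge\frac\alpha d\|a\|^2\|b\|^2 .
$$

Keeping only the first of the two uncorrelated terms in (8), we obtain for every unit vector $a$

$$
\mathbb E\langle a,\xi_t\rangle^2\ge\frac\alpha d\,\mathbb E\Big(\langle v,z_t-v\rangle^2+\alpha\|z_t\|^2\Big)\ge\frac{\alpha^2}{d}\,\mathbb E\|z_t-v\|^2. \tag{9}
$$

Let $N_t=\mathbb E\|(I_d-vv^{\mathsf T})z_t\|^2$ and $\beta=\alpha^2/2$. Summing (9) over an orthonormal basis of $v^\perp$ gives $N_{t+1}\ge N_t+\beta\,\mathbb E\|z_t-v\|^2$. Therefore $N_1\ge\beta$ and $N_{t+1}\ge(1+\beta)N_t$. For $T\ge2$, taking $a=v$ in (9) yields

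$$
\mathbb E f(u_T)=\mathbb E\langle v,\xi_{T-1}\rangle^2\ge\frac{\alpha^2}{d}N_{T-1}\ge\frac{2\beta^2(1+\beta)^{T-2}}{d}.
$$

Since $\varepsilon\le C_1$, the guarantee fails for every integer $d$ with $2C\le d<2\beta^2(1+\beta)^{T-2}/C_1$. As $T\ge M^2\sqrt{Cr}/C_1$, this proves the claim. $\blacksquare$
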